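\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,esint,geometry,cite,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\newcommand{\cE}{\mathcal E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Extreme Values and the Optimal Radius of \\
       Linear Behavior in Spinodal Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far solutions of the Cahn-Hilliard-Cook equation follow
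their linearization at an unstable homogeneous state~$m$. The setting is the
cubic nonlinearity on the unit square or cube, with Neumann boundary
conditions, interaction length $\eps\to0$, and additive noise which is
polynomially small in~$\eps$ and cut off at wavelength~$\eps$. Let
$\kappa=1-3m^2$. Uniformly for $\eps\le\kappa\le1$, and with probability
tending to one, linear behavior ends at an $L^2$-distance of exact order
$\kappa/\sqrt{\log(e/\kappa)}$. For fixed~$m$ this radius does not shrink
with~$\eps$. Near the edge of the spinodal interval, the logarithm is caused
by rare peaks of the underlying random Fourier series, and the breakdown is
explosive: within a bounded number of linear growth times, the distance
from~$m$ rises to almost~$\sqrt\kappa$. In one dimension the lower bound on
the radius holds as well, and the remaining statements hold if
$\kappa\le(\log\eps^{-1})^{-10}$.
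\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

The maximum of a Gaussian trigonometric sum with $N$ comparable, consecutive
modes exceeds its $L^2$-norm by a factor of order $\sqrt{\log N}$,
see~\cite{kahane}. When such a sum approximates the solution of a nonlinear
equation, this factor enters the error estimates. It is then natural to ask
whether it reflects the dynamics or only the method of proof. We answer this
question for spinodal decomposition.

Phase separation in a quenched binary alloy is commonly described by the
Cahn-Hilliard-Cook equation~\cite{cahn:hilliard,cook}
\begin{equation}\label{chc}
  \partial_t u=-\Delta(\eps^2\Delta u+h(u))+\partial_tW
  \quad\text{in } G=[0,1]^d,\qquad u(0)\equiv m ,
\end{equation}
with $\partial_\nu u=\partial_\nu\Delta u=0$ on $\partial G$. We take
$h(u)=u-u^3$. The state~$m$ lies in the spinodal interval if
\[
  \kappa:=h'(m)=1-3m^2
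\]
is positive, and small values of~$\kappa$ correspond to the edge of this
interval. Let $e_k$, $k\in\N_0^d$, be the $L^2$-normalized products of
cosines, and let $\mu_k=\pi^2|k|^2$. The linearization
$A=-\eps^2\Delta^2-\kappa\Delta$ has the eigenvalues
$\lambda_k=\mu_k(\kappa-\eps^2\mu_k)\le\lambda_{\max}:=\kappa^2/(4\eps^2)$.
For $W=\sum_k\alpha_kB_ke_k$ with independent Brownian motions~$B_k$, the
linearized equation is solved by the random Neumann Fourier series
\[
  W_A(t)=\sum_k\alpha_k\int_0^te^{(t-t')\lambda_k}\,dB_k(t')\;e_k .
\]
It is dominated by the modes in $\Lambda=\{k:\lambda_k>\gamma\lambda_{\max}\}$,
where $\gamma\in(0,1)$ is fixed.

The mathematical explanation of spinodal patterns rests on the fact that
$u-m$ follows the linear solution up to surprisingly large amplitudes. For
the deterministic equation this theory is due to Maier-Paape and
Wanner~\cite{mw} and to Sander and Wanner~\cite{sw}. Wanner~\cite{wanner}
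enlarged the radius of linear behavior for random initial data by means of
maximum norm bounds for random sums. Equation~\eqref{chc} was treated by
Bl\"omker, Maier-Paape and Wanner~\cite{bmw1,bmw2}. These works keep~$m$
fixed, and the $L^2$-radii which they reach tend to zero with~$\eps$.
Bl\"omker, Wacker and Wanner~\cite{bww} pointed out that a stochastic
counterpart of~\cite{wanner} was missing. As a step towards it they studied
the ratio of the maximum norm and the $L^2$-norm for Gaussian sums
over~$\Lambda$. They bounded it by any negative power of~$\eps$, and by a
logarithm in a simplified model.

What is the true radius of linear behavior? There are two obvious
candidates. The nonlinear terms in $h(m+w)$ compete with the linear one once
$|w|$ is of order~$\kappa$, so perturbation theory suggests the
radius~$\kappa$. If instead one requires the nonlinear terms to be small
everywhere in~$G$, the norm ratio suggests $\kappa/\sqrt{\log\eps^{-1}}$. We
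will see that the correct order is
\[
  r_\kappa:=\frac{\kappa}{\sqrt{\log(e/\kappa)}} .
\]

\begin{assumption}\label{ass}
The numbers $d\in\{1,2,3\}$, $\gamma\in(0,1)$ and $q\ge10$ are fixed, and
$\eps\le\kappa\le1$. For some $\sigma\in[\eps^q,\eps^{10}]$ we have
$0\le\alpha_k\le\sigma$ for all~$k$, $\alpha_k=\sigma$ for $k\in\Lambda$, and
$\alpha_k=0$ if $k=0$ or $\eps^2\mu_k>1$.
\end{assumption}

The main example is space-time white noise which is cut off at the atomistic
scale. Under Assumption~\ref{ass}, equation~\eqref{chc} has a unique global
solution~\cite{dpd}, and this solution is smooth in space. We say that an
event holds \emph{with high probability} if its probability tends to one as
$\eps\to0$, uniformly in all admissible~$m$ and~$(\alpha_k)$. Let $t(r)$ be
the time at which $\E\|W_A(t)\|_{L^2(G)}^2=r^2$. For the upper bound we also
need the condition
\begin{equation}\label{dim}
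  d\in\{2,3\},\qquad\text{or}\qquad d=1\ \text{ and }\
  \kappa\le(\log\eps^{-1})^{-10}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are constants $c,C>0$, depending only on
$d,\gamma,q$, with the following properties.
\begin{itemize}
\item[(a)] With high probability, for all
$t\in[1/\lambda_{\max},\,t(cr_\kappa)]$,
\[
  \|u(t)-m-W_A(t)\|_{L^2(G)}\le C\kappa^{-1}\|W_A(t)\|_{L^2(G)}^2 .
\]
\item[(b)] For every $\theta>1/2$ there is a $\kappa_0>0$ such that, if
$\kappa\le\kappa_0$ and \eqref{dim} holds, then with high probability
\[
  \max_{t\le t(Cr_\kappa)}\|u(t)-m\|_{L^2(G)}\ge\kappa^\theta,
  \qquad\text{while}\qquad
  \max_{t\le t(Cr_\kappa)}\|W_A(t)\|_{L^2(G)}\le2Cr_\kappa .
\]
\end{itemize}
\end{theorem}

\begin{corollary}[Optimal Radius]\label{cor:main}
Suppose that Assumption~\ref{ass} and \eqref{dim} hold. Let $t_*$ be the
first time $t\ge1/\lambda_{\max}$ at which
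$\|u-m-W_A\|_{L^2(G)}\ge\frac12\|W_A\|_{L^2(G)}$. There are $c,C>0$,
depending only on $d,\gamma,q$, such that with high probability
\[
  c\,r_\kappa\le\|u(t_*)-m\|_{L^2(G)}\le C\,r_\kappa .
\]
\end{corollary}

For fixed~$m$, part~(a) gives a radius of order one. This settles the problem
raised in~\cite{bww} for the above class of noises, and the norm ratio causes
no loss at all. For $\kappa=\eps^p$ with $0<p\le1$, in contrast, the full
factor $\sqrt{\log\eps^{-1}}$ is really lost. The transition is then abrupt.
The relative error at time $t(cr_\kappa)$ tends to zero, and
$O(1/\lambda_{\max})$ time units later it has reached almost $\kappa^{-1/2}$.

The intuition is as follows. As $\kappa\to0$, the rescaled equation
approaches the Sivashinsky equation~\cite{siv}, whose nonlinearity is
quadratic and whose solutions can blow up~\cite{bb}. A peak of~$W_A$ with
height of order~$\kappa$ and a suitable shape therefore collapses. Within one
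linear growth time, the collapse disturbs a region whose diameter, counted in
wavelengths, lies between two powers of~$1/\kappa$. What matters is thus the
maximum of~$W_A$ over a region of this size, and not over all of~$G$.

The crossover from spinodal decomposition to nucleation near the edge of the
spinodal interval was discussed by Binder~\cite{binder} and
Novick-Cohen~\cite{nc}, and simulations in~\cite{gkl} linked the failure of a
linear theory of ordering to isolated domains. We are not aware of an earlier
derivation of the scale~$r_\kappa$. For the Allen-Cahn equation, which has a
comparison principle, the escape from the unstable state is described
in~\cite{hlr,bvv}. Our main new tool is Theorem~\ref{thm:reg}, which turns
weak bounds on averages over a large ball into uniform bounds at its center.
Its proof localizes the concavity method of Levine~\cite{levine} and iterates
it over scales in the manner of Campanato. The use of concavity to obtain a
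priori bounds is familiar from semilinear heat equations~\cite{qs}, and
weighted energy estimates for the Cahn-Hilliard equation on unbounded domains
appear in~\cite{pz}.

Section~\ref{sec:gauss} contains all probabilistic arguments.
Section~\ref{sec:linear} proves Theorem~\ref{thm:main}(a).
Section~\ref{sec:local} is devoted to the local bounds, and
Section~\ref{sec:break} combines them with a blow-up result to prove
Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:main}.

\section{Probabilistic Bounds for the Linearized Equation}
\label{sec:gauss}

After passing to the natural units of the instability, we show that the
linear solution is rarely large, but that it does have peaks of a prescribed
shape. Throughout, $\eps$ is sufficiently small, and the constants $c,C$ never
depend on $\eps$, $\kappa$ or~$(\alpha_k)$.

\subsection{The Rescaled Model}

By symmetry we may assume $m\le0$. Put
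\[
  L=\sqrt\kappa/\eps\ge\eps^{-1/2},\qquad \ell=\log(e/\kappa),\qquad
  s=4\lambda_{\max}t,\qquad w(s,x)=\frac{u(t,x/L)-m}{\kappa},
\]
and rescale $W_A$ and $W$ in the same way to $z$ and $\tW$. All functions are
extended evenly and $2L$-periodically to~$\R^d$. Then
\begin{equation}\label{resc}
  \partial_sw=-\Delta(\Delta w+f(w))+\partial_s\tW,\qquad
  f(w)=w+\beta w^2-\kappa w^3,
\end{equation}
with $\beta=\sqrt{3(1-\kappa)}$. The $k$-th mode has wave vector
$\xi_k=\pi k/L$ and growth rate $\lambda(\xi_k)$, where
$\lambda(\xi)=\frac14-(|\xi|^2-\frac12)^2$. Its noise strength is
$\nu_k=\alpha_k\eps/\kappa^2$, which is at most
$\nu:=\sigma\eps/\kappa^2\in[\eps^{q+1},\eps^9]$. At most $C\eps^{-3}$ modes
are forced, and they satisfy $|\xi_k|\le\eps^{-1/2}$.

The symbol $\fint$ denotes an average. Averages and norms without a domain,
such as $\|\cdot\|_p$, refer to the \emph{normalized} measure on the period
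cell. Norms with a domain refer to Lebesgue measure. The linear
semigroup~$S(s)$ is the convolution with the kernel~$K_s$ whose Fourier
transform is~$e^{s\lambda}$. For $s\le1$, the functions
$s^{d/4}K_s(s^{1/4}\cdot)$ are bounded in the Schwartz space. For $s\ge1$ we
use $\|K\|_{L^1(\R^d)}\le C\|\widehat K\|_{H^2(\R^d)}$. Together this gives
\begin{equation}\label{kernel}
  \|\nabla^nK_s\|_{L^1(\R^d)}\le C_n(1+s^{-n/4})\,e^{0.26s}.
\end{equation}

\subsection{Moment Estimates}

Let $\sigma_k(s)^2=\nu_k^2\int_0^se^{2\lambda(\xi_k)s'}ds'$ be the variance of
the $k$-th coefficient of~$z(s)$. Define $a(s)^2=\sum_k\sigma_k(s)^2$ for
$s\ge1$, and $a(s)=a(1)$ for $s<1$. We only consider times up to
$\bar s=8(q+3)\log\eps^{-1}$. Since $L/\sqrt{\bar s}\to\infty$, the sum is
comparable to the corresponding integral. The modes with $|\xi_k|\ge2$
contribute at most $C\nu^2L^d$, because $d\le3$. Laplace's method yields
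\begin{equation}\label{asize}
  a(s)^2\asymp\nu^2L^ds^{-1/2}e^{s/2}\quad(s\ge1),\qquad
  a(s')^2\le Ce^{-0.4(s-s')}a(s)^2\quad(0\le s'\le s).
\end{equation}
In particular, $a(1)\le\eps^7$ and $a(\bar s)\ge\eps^{-2}$. The time $t(r)$
corresponds to $a(s)=r/\kappa$.

\begin{lemma}\label{lem:gauss}
With high probability, for all $s\le\bar s$ and all $p\in[2,\infty)$,
\[
  \|\tW(s)\|_{C^3}\le\eps^4,\qquad \|z(s)\|_p\le C\sqrt p\,a(s),\qquad
  \|\nabla z(s)\|_p\le C\sqrt p\,a(s)+C\eps^4,
\]
and $a(s)/2\le\|z(s)\|_2\le2a(s)$ if $s\ge1$.
\end{lemma}

\begin{proof}
With high probability, the standard Brownian motions which drive the forced
modes all have $C^{1/4}[0,\bar s]$-norm at most $\eps^{-1/4}$. Summing over
the modes gives the bound on~$\tW$. A stable coefficient of~$z$ is at most
twice the running maximum of the modulus of the corresponding coefficient
of~$\tW$. So the part of~$z$ with $|\xi_k|>1$ has $C^1$-norm at most~$\eps^4$,
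and by Bernstein's inequality the bound on~$\nabla z$ follows from that
on~$z$.

Let $s,s'\in[n-1,n]$. The increment of the $k$-th coefficient has variance at
most $C\sigma_k(n)^2|s-s'|$ if $|\xi_k|\le2$, and at most
$C\nu^2|s-s'|^{1/8}|\xi_k|^{-7/2}$ otherwise. Hence
$\E|z(s,x)-z(s',x)|^2\le Ca(n)^2|s-s'|^{1/8}$. By Dudley's bound and Gaussian
concentration~\cite{at}, the supremum of $|z(\cdot,x)|$ over $[n-1,n]$ has
$p$-th moment at most $(C\sqrt p\,a(n))^p$. Therefore
$M_{n,p}=\sup_{[n-1,n]}\|z\|_p$ has mean at most $C\sqrt p\,a(n)$.

Put $N=L^d/\sqrt{\bar s}\ge\eps^{-1/4}$. On the unit ball of the
Cameron-Martin space one has $\|z(s)\|_\infty\le Ca(n)$ and
$\|z(s)\|_2\le\max_k\sigma_k(n)\le Ca(n)N^{-1/2}$. Thus
$M_{n,p}\le Ca(n)N^{-1/p}$ on this ball. By concentration, $M_{n,p}$ exceeds
its mean by $\sqrt p\,a(n)$ with probability at most
$\exp(-cpN^{2/p})\le e^{-cp}N^{-2c}$. Summing over $p=2,4,8,\dots$ and
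$n\le\bar s+1$ proves the bound on $\|z\|_p$.

Likewise, for fixed $s\ge1$ we have $|\|z(s)\|_2-a(s)|\le a(s)/4$ except with
probability $2e^{-cN}$. Apply this on a grid of mesh~$\eps^8$. Between
neighboring grid points, $a$ and $\|z\|_2$ change by~$o(a)$. For $z$ this
follows from the linear equation, since $|\lambda(\xi_k)|\le\eps^{-2}$ on the
forced modes.
\end{proof}

\subsection{Peaks of Prescribed Shape}

Let $\xi_*=(2^{-1/2},0,\dots,0)$. For $\delta>0$, fix an even probability
measure~$\pi_\delta$ on the sphere $|\xi|=|\xi_*|$ which has a smooth density
and is supported within distance~$\delta$ of~$\pm\xi_*$. For $d=1$ this is
the uniform measure on $\{\pm\xi_*\}$. The function
\[
  \psi_\delta(x)=\int\cos(\xi\cdot x)\,d\pi_\delta(\xi)
\]
satisfies $|\psi_\delta|\le1$ and $S(s)\psi_\delta=e^{s/4}\psi_\delta$. It
converges locally uniformly to $\cos(\xi_*\cdot x)$ as $\delta\to0$.

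\begin{lemma}\label{lem:peaks}
For every $\delta>0$ there are $c_\delta,C_\delta>0$ with the following
property. Fix $c_1\in(0,1]$ and $\rho\ge1$, and define~$s_0$ by
$a(s_0)=c_1/\sqrt\ell$. Suppose that \eqref{dim} holds and that $\kappa$ is
small enough in terms of $\delta,c_1,\rho$. Then there is a deterministic
$\eta\in[c_\delta c_1,C_\delta c_1]$ such that, with high probability,
\[
  D(y):=\min_{|x_0-y|\le\kappa^{-1/5}}\ \max_{|x|\le\rho}
  |z(s_0,x_0+x)-\eta\psi_\delta(x)|\le\eta^2
\]
on a subset of $[0,L]^d$ of relative measure at least $1/2$.
\end{lemma}

\begin{proof}
Write $z=z(s_0)$ and $a=a(s_0)$, and note that $s_0\asymp\log\eps^{-1}$.
Constants may depend on~$\delta$. Let $\Phi$ be the density of
$(1+\Theta/\sqrt{s_0})\xi$, where $\xi$ has law~$\pi_\delta$ and $\Theta$ is
independent with a fixed smooth density supported in $[-1,1]$. The Fourier
transform $\widehat\Phi$ tends to~$\psi_\delta$ locally uniformly as
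$\eps\to0$. On the shell $||\xi|-|\xi_*||\le s_0^{-1/2}$ we have
$\sigma_k^2=\nu^2\Sigma(\xi_k)$, where
$\Sigma=(e^{2\lambda s_0}-1)/(2\lambda)\asymp e^{s_0/2}$. Each derivative
of~$\Phi$ or~$\Sigma$ costs at most a factor $C\sqrt{s_0}$ there. Let $X$ be
the field obtained by applying the Fourier multiplier $\Phi/\Sigma$ to~$z$.

The covariance of $z(x)$ and $z(x')$ equals
\[
  2^{-d}\sum_\iota\sum_{k\in\mathbb Z^d}\sigma_k^2\,
  e^{i\xi_k\cdot(x-\iota x')},
\]
where $\iota$ runs over the $2^d$ coordinatewise sign changes and $\sigma_k$
is extended evenly. Let $x,x'\in[0,L]^d$ have distance at least~$\sqrt L$ from
the boundary. After applying the multiplier we use Poisson summation. The
reflected and translated terms are Fourier transforms at distance at least
$\sqrt L$, which decay rapidly on the scale~$\sqrt{s_0}$. With
$c_L=\nu^2(L/2\pi)^d$ this gives
\begin{align*}
  \Cov(X(x),z(x'))&=c_L\bigl(\widehat\Phi(x-x')+O(L^{-2})\bigr),\\
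  \Cov(X(x),X(x'))&=c_L\Bigl(\widehat{\Phi^2/\Sigma}\,(x-x')
     +O(L^{-2})\int\Phi^2/\Sigma\Bigr).
\end{align*}
Here $\int\Phi^2/\Sigma\asymp\sqrt{s_0}\,e^{-s_0/2}$. By~\eqref{asize}, the
number $a'=(c_L/\int\Phi^2/\Sigma)^{1/2}$ is therefore comparable to~$a$. Set
$\tau=\sqrt{\ell/10}$ and $\eta=a'\tau\asymp c_1$.

Let $y$ have distance at least $2\sqrt L$ from the boundary, and note that
$\kappa^{-1/5}\le L^{2/5}$. Choose $n=\lfloor\kappa^{-1/10}\rfloor$
points~$x_i$ within distance $\kappa^{-1/5}$ of~$y$, at mutual distances at
least $\kappa^{-1/10}$. Let $X_i$ be $X(x_i)$ normalized to variance one. The
correlations of the~$X_i$ are $O(\kappa^{1/20})$. For $d\ge2$ this follows from
the decay $|x|^{-(d-1)/2}$ of the Fourier transform of a smooth density on a
sphere. For $d=1$ it follows from the bound $C\sqrt{s_0}/|x|$
and~\eqref{dim}.

The events $\{\tau\le X_i\le\tau+1\}$ have a common probability~$p_0$, and
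$np_0\to\infty$ as $\kappa\to0$. Their pairwise intersections have probability
$p_0^2(1+O(\kappa^{1/20}\ell))$. By Chebyshev's inequality, at least $np_0/2$
of them occur with probability at least $0.95$. Now regress on~$X_i$:
\[
  z(x_i+x)=a'\bigl(\widehat\Phi(x)+O(L^{-2})\bigr)X_i+z_i(x),
  \qquad|x|\le\rho .
\]
The remainder~$z_i$ is independent of~$X_i$. Its derivatives up to order two
have variance at most $Ca^2$, so $\E\max|z_i|\le C_\rho a$, and this tends to
zero with~$\kappa$. Hence the expected number of indices with
$\tau\le X_i\le\tau+1$ and $\max|z_i|>\eta^2/4$ is $o(np_0)$. As also
$a'\to0$, we obtain $\mathbb P(D(y)\le\eta^2/2)\ge0.9$ for small $\kappa$
and~$\eps$.

Finally, the average $F$ of $\min\{1,(2-2D(y)/\eta^2)_+\}$ over $[0,L]^d$ has
mean at least $0.8$. By Sobolev's embedding on unit balls, $F$ is a Lipschitz
function of $z\in H^2$ with constant $C\eta^{-2}\kappa^{-d/10}$. Moreover,
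$\max_k\sigma_k(1+|\xi_k|^2)\le Cs_0^{1/4}L^{-d/2}$. The Lipschitz constant
of~$F$ in the underlying standard Gaussian variables is thus at most
$C\eta^{-2}s_0^{1/4}L^{-3d/10}$, which tends to zero. So $F\ge1/2$ with high
probability.
\end{proof}

\section{Persistence of Linear Behavior}
\label{sec:linear}

In this section we work on the event of Lemma~\ref{lem:gauss}, and all
arguments are deterministic. The difficulty is that $w$ need not be small in
the maximum norm. We have to show that the rare regions where it is large
have little effect on the rest of the domain.

\subsection{The Energy and a Truncated Equation}

Put $v=w-\tW$ and $\mu=-\Delta v-f(v)$. Then
\begin{equation}\label{veq}
  \partial_sv=\dv(\nabla\mu+g),\qquad
  |g|\le C\eps^4(1+v^2+|\nabla v|+\kappa|v||\nabla v|),
\end{equation}
where $g=-\nabla(\Delta\tW+f(v+\tW)-f(v))$. Define the energy density
\[
  e(v)=\tfrac12|\nabla v|^2-\tfrac12v^2-\tfrac\beta3v^3+\tfrac\kappa4v^4 .
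\]

\begin{lemma}\label{lem:energy}
For $s\le\bar s$ we have $\|g\|_2^2\le1+\|\nabla\mu\|_2^2$ and
\[
  \|\nabla v(s)\|_2^2+\kappa\|v(s)\|_4^4+\int_0^s\|\nabla\mu\|_2^2
  \le C+C\min\{\kappa^{-1}\|v(s)\|_2^2,\ \kappa^{-3}\}.
\]
\end{lemma}

\begin{proof}
Let $E=\fint e(v)$. By Young's inequality,
$\|\nabla v\|_2^2+\kappa\|v\|_4^4$ is at most $16E$ plus a multiple of the
above minimum. Expanding $\fint\nabla\mu\cdot\nabla v$ and using
$-f'(v)\ge\kappa v^2-C/\kappa$, we also get
$\kappa\|v\nabla v\|_2^2\le\|\nabla\mu\|_2^2+C\kappa^{-1}\|\nabla v\|_2^2$. As
long as $E\le1$, it follows that
$\|g\|_2^2\le C\eps^8(\|\nabla\mu\|_2^2+\kappa^{-4})$, and thus
\[
  E'=-\fint\nabla\mu\cdot(\nabla\mu+g)\le-\tfrac14\|\nabla\mu\|_2^2+C\eps^4 .
\]
Since $E(0)=0$, we conclude that $E(s)+\frac14\int_0^s\|\nabla\mu\|_2^2<1$ on
$[0,\bar s]$.
\end{proof}

Let $\mathcal N(w)=\beta w^2-\kappa w^3$. For a small constant
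$\vartheta\in(0,1)$, let $\tilde b$ denote the point of
$[-\vartheta,\vartheta]$ closest to~$b$. We compare $w$ with the solution of
\[
  \partial_sb=-\Delta(\Delta b+b+\mathcal N(\tilde b))+\partial_s\tW,
  \qquad b(0)=0 .
\]
Since $|\mathcal N(\tilde b)|\le7\vartheta|b-z|+3z^2$, the variation of
constants formula and~\eqref{kernel} give
\[
  \|(b-z)(s)\|_{W^{1,p}}\le C\int_0^s\bigl(1+(s-s')^{-3/4}\bigr)
  e^{0.26(s-s')}\bigl(\vartheta\|b-z\|_p+\|z\|_{2p}^2\bigr)(s')\,ds' .
\]
Divide by $a(s)^2$ and use \eqref{asize} and Lemma~\ref{lem:gauss}. If
$\vartheta$ is fixed small enough, we obtain
\begin{equation}\label{bz}
  \|(b-z)(s)\|_{W^{1,p}}\le Cp\,a(s)^2\qquad(p\ge2,\ s\le\bar s).
\end{equation}

\begin{proposition}\label{prop:close}
There are $c_0,c>0$ such that $\zeta=w-b$ satisfies
\[
  \|\zeta(s)\|_2^2+\int_{(s-1)_+}^s\|\zeta\|_{H^1}^2\le e^{-c/a(s)^2}\le\kappa^3
  \qquad\text{whenever }a(s)\le c_0/\sqrt\ell .
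\]
\end{proposition}

This proposition implies Theorem~\ref{thm:main}(a). Indeed, together
with~\eqref{bz} it gives $\|w-z\|_2\le Ca^2\le4C\|z\|_2^2$ for all $s\ge1$ with
$a(s)\le c_0/\sqrt\ell$, which is the assertion in rescaled variables.

\subsection{The Spreading of Rare Defects}

A direct Gronwall argument would amplify errors by $\exp(C\kappa^{-2})$ in
unit time. The next lemma replaces this factor by a power of~$\kappa$, at the
price of a H\"older exponent which does not depend on the length of the time
interval.

\begin{lemma}\label{lem:stab}
Let $T\ge1$ and $T'\le T$. Let $\zeta$ be a periodic solution with mean zero of
\[
  \partial_s\zeta=\Delta n,\qquad
  n=-\Delta\zeta-\gamma_1\zeta-\gamma_2\zeta^2+\kappa\zeta^3-r
\]
on $[0,T']$, where $\gamma_1,\gamma_2$ are functions bounded by~$10$. Put
$P=\nabla\Delta^{-1}\zeta$. If
$\|P(0)\|_2^2+\int_0^{T'}\|r\|_{4/3}^{4/3}\le\omega$ for some
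$\omega\in(0,1]$, then
\[
  \sup_{[0,T']}\|P\|_2^2+\int_0^{T'}\|\zeta\|_{H^1}^2
  \le C_T\,\kappa^{-6}\omega^{1/12}.
\]
\end{lemma}

\begin{proof}
Testing $\partial_sP=\nabla n$ with $P$ yields
\begin{equation}\label{glob}
  \frac12\frac{d}{ds}\|P\|_2^2+\|\nabla\zeta\|_2^2+\frac\kappa2\|\zeta\|_4^4
  \le\frac C\kappa\bigl(\|\zeta\|_2^2+\|r\|_{4/3}^{4/3}\bigr).
\end{equation}
By Young's inequality, both $\kappa\int\|\zeta\|_4^4$ and the quantity to be
estimated are at most $C_T\kappa^{-3}$. We may therefore assume that
$\rho:=\omega^{-1/6}\ge C_T'\kappa^{-6}$, with a large constant~$C_T'$.

\emph{Step 1: Good centers and a moving weight.} The functions
\[
  f_1=|P(0)|^2+\int_0^{T'}|r|^{4/3}ds,\qquad
  f_2=|P(0)|+\int_0^{T'}(1+|\zeta|^3+|r|)\,ds
\]
have means at most $\omega$ and $C_T\kappa^{-3}$. Call $y$ good if their
averages over every ball centered at~$y$ are at most $\rho\omega$ and~$\rho$,
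respectively. By the maximal inequality, the remaining points have relative
measure at most $C_T\kappa^{-3}/\rho$.

Fix a good~$y$. Choose a smooth nonincreasing function~$\Psi$ with $\Psi(t)=1$
for $t\le0$ and $\Psi(t)=e^{-t}$ for $t\ge1$, and set
\[
  \varphi(s,x)=\Psi\bigl(|x-y|/\rho-1-M(T-s)\bigr),\qquad
  J=\int_{\R^d}\varphi|P|^2 .
\]
Here $M$ is a large absolute multiple of~$\kappa^{-2}$. We have
$|\nabla\varphi|+|\nabla^2\varphi|\le C\varphi/\rho$, and
$\varphi\le e^{-|x-y|/(2\rho)}$ for $|x-y|\ge\rho^{4/3}$. Moreover,
\[
  \tfrac12J'=\tfrac12\int\partial_s\varphi\,|P|^2
  -\int n\,(\varphi\zeta+\nabla\varphi\cdot P).
\]
Integrate the term $\Delta\zeta$ by parts. Interior elliptic estimates on unit
cubes give $\int\varphi|\nabla P|^2\le C\int\varphi(\zeta^2+|P|^2)$, so Young's
inequality leads to
\begin{multline}\label{weighted}
  \tfrac12J'+\tfrac34\int\varphi(|\nabla\zeta|^2+\kappa\zeta^4)
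  \le\tfrac12\int\partial_s\varphi\,|P|^2\\
  +C\int\varphi\bigl(\zeta^2+|\zeta|^3+|P|^2+\kappa\rho^{-4}|P|^4
  +\kappa^{-1}|r|^{4/3}\bigr).
\end{multline}

\emph{Step 2: The term $|P|^4$.} Let $\bar P$ be the convolution of~$P$ with a
radial mollifier of radius~$c\rho$. By the mean value property of the
Newtonian kernel, $P-\bar P$ is the convolution of~$\zeta$ with a kernel which
is supported in~$B_{c\rho}$ and has $L^1$-norm at most $Cc\rho$. For small~$c$,
its contribution to~\eqref{weighted} is thus at most
$\frac14\int\varphi\kappa\zeta^4$. Mollifying $\partial_sP=\nabla n$ gives
\[
  |\bar P(s,x)|\le C\fint_{B_\rho(x)}f_2\le C\rho\,(1+|x-y|/\rho)^d .
\]
For $|x-y|\le\rho^{4/3}$ this is at most $C\rho^2$, and outside this ball the
weight is exponentially small. Hence
$\rho^{-4}\int\varphi|\bar P|^4\le CJ+C/\rho$.

\emph{Step 3: The terms $\zeta^2$ and $|\zeta|^3$.} For every $K\ge1$ and every
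unit cube~$Q$ we claim that
\begin{equation}\label{cell}
  K\int_Q(\zeta^2+|\zeta|^3)\le\frac18\int_Q(|\nabla\zeta|^2+\kappa\zeta^4)
  +C_K\,\chi_Q\int_Q|P|^2,
\end{equation}
where $\chi_Q=1$ if $\int_Q|P|^2\le c_K\kappa$, and $\chi_Q=\kappa^{-2}$
otherwise. Since $\zeta=\dv P$, Poincar\'e's inequality with smoothly weighted
means on subcubes gives, in the norm of $L^2(Q)$,
\begin{equation}\label{interp}
  \|\zeta\|\le C(t\|\nabla\zeta\|+t^{-1}\|P\|),\qquad0<t\le1 .
\end{equation}
Use $K|\zeta|^3\le\kappa\zeta^4/8+2K^2\zeta^2/\kappa$, and take for~$t$ a small
multiple of~$\sqrt\kappa$. This proves \eqref{cell} with $\chi_Q=\kappa^{-2}$.
If $\|P\|^2\le c_K\kappa$ and $\|\zeta\|\ge1$, the last term in~\eqref{interp}
can be absorbed on the left, and no term involving~$P$ arises. If
$\|\zeta\|\le1$, we use instead
$\int_Q|\zeta|^3\le C\|\zeta\|^{3/2}\|\zeta\|_{H^1(Q)}^{3/2}$, Young's
inequality, and \eqref{interp} with a small constant~$t$. This
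proves~\eqref{cell}.

\emph{Step 4: Conclusion.} Sum \eqref{cell} over a tiling of~$\R^d$ with the
weight~$\varphi$, which varies by less than a factor two on each cube. Every
cube satisfies $\partial_s\varphi=-M\varphi$ or $\varphi\ge e^{-2}$ throughout.
In the first case, the term with $\partial_s\varphi\le0$ in~\eqref{weighted}
absorbs the last term of~\eqref{cell}. In the second case, $\chi_Q=1$ as long
as $J\le c\kappa$. Under this condition we obtain
\[
  J'+\int\varphi\zeta^2\le CJ+\frac C\kappa\int\varphi|r|^{4/3}+\frac C\rho .
\]
The weight $\varphi(0,\cdot)$ is radially nonincreasing and $y$ is good, so
$\int\varphi(0,\cdot)f_1\le C\rho^4\cdot\rho\omega=C/\rho$. Gronwall's lemma
gives $J\le C_T/(\kappa\rho)$. The condition $J\le c\kappa$ therefore persists,
and $\int_0^{T'}\int_{B_1(y)}\zeta^2\le C_T/(\kappa\rho)$. Average over~$y$,
using the Cauchy-Schwarz inequality and the $L^4$-bound for the points which
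are not good. This shows that
$\int_0^{T'}\|\zeta\|_2^2\le C_T\kappa^{-7/2}\rho^{-1/2}$, and \eqref{glob}
completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
The function $\zeta=w-b$ solves the equation of Lemma~\ref{lem:stab} with
$\gamma_1=1+\mathcal N'(\tilde b)$, $\gamma_2=\mathcal N''(\tilde b)/2$ and
\[
  r=\mathcal N(b+\zeta)-\mathcal N(\tilde b+\zeta),\qquad
  |r|\le C\,1_{\{|b|>\vartheta\}}(1+|b|)^3(1+w^2).
\]
Take $p=c/a(s)^2$ with a small~$c$, and let $c_0$ be so small that $p\ge12$.
By~\eqref{bz} and Lemma~\ref{lem:gauss} we have $\|b\|_p\le\vartheta/e$, and
hence $\fint1_{\{|b|>\vartheta\}}(1+|b|)^{12}\le Ce^{-p}$.
Lemma~\ref{lem:energy} gives $\|w\|_4\le C/\kappa$. By H\"older's inequality
there is a $c_2>0$, independent of~$c_0$, such that
\[
  \|r(s)\|_{4/3}^{4/3}\le C\kappa^{-3}\omega(s),\qquad
  \omega(s):=e^{-c_2/a(s)^2}\le(\kappa/e)^{c_2/c_0^2}.
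\]
Using~\eqref{asize}, fix $T\ge1$ with $a(s)^2\ge24\,a(s-T)^2$ for
$T\le s\le\bar s$. We show by induction in steps of length~$T$ that
$\|P(s)\|_2^2\le\omega(s)^{1/24}$. At time $(s-T)_+$, either $P=0$ or, by the
induction hypothesis, $\|P\|_2^2\le\omega(s-T)^{1/24}\le\omega(s)$. If $c_0$ is
small, Lemma~\ref{lem:stab} applies and gives
\[
  \|P(s)\|_2^2+\int_{(s-T)_+}^s\|\zeta\|_{H^1}^2
  \le C\kappa^{-7}\omega(s)^{1/12}\le\omega(s)^{1/24}.
\]
Finally, Lemma~\ref{lem:energy} and~\eqref{bz} yield
$\|\zeta\|_2^2\le\|P\|_2\|\nabla\zeta\|_2\le C\kappa^{-3/2}\omega^{1/48}$. The
assertion follows with $c=c_2/100$ after decreasing~$c_0$ once more.
\end{proof}

\section{Local Bounds from Large-Scale Averages}
\label{sec:local}

We now show that a collapse cannot stay local. If a solution is of moderate
size on average over a large ball, then up to one time unit earlier it is
bounded at the center, uniformly in~$\kappa$ and in the radius. The section is
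deterministic and includes the case $\kappa=0$.

\subsection{Iteration over Scales}

\begin{definition}
Let $\kappa\in[0,1]$ and $\beta\in[1,2]$. A \emph{local solution} is a function
$v$, smooth in~$x$ and $C^1$ in~$s$, such that
\[
  \partial_sv=\dv j,\quad j=\nabla\mu+g,\quad\mu=-\Delta v-f(v),\quad
  |g|\le\kappa(1+v^2+|\nabla v|+\kappa|v||\nabla v|).
\]
It has \emph{$K$-bounded data} if $v(0)$ has $H^1$-norm at most~$K$ on every
unit ball in its domain. We write
\begin{align*}
  Y(R,T)&=1+\int_0^T\fint_{B_R}v^2,\\
  Z(R,T)&=Y(R,T)+\int_0^T\fint_{B_R}
  \bigl(|\nabla v|^2+|\nabla\mu|^2+|j|^2+R^{-2}v^4\bigr).
\end{align*}
\end{definition}

\begin{theorem}\label{thm:reg}
For $\alpha\in(0,1/2)$ and $K,T\ge1$ there are $R_0$ and~$M$ with the following
property. Let $R\ge R_0$ and $\kappa\le R^{-2}$. Let $v$ be a local solution on
$[0,T+1]\times B_R$ with $K$-bounded data, and suppose that
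$Y(R,T+1)\le R^{2-2\alpha}$ and $Z(R,T+1)\le R^{4-2\alpha}$. Then
\begin{equation}\label{unit}
  \sup_{[0,T]}\|v\|_{H^1(B_1)}^2+\int_0^T\int_{B_1}|j|^2\le M .
\end{equation}
\end{theorem}

We first reduce the theorem to an estimate between two consecutive scales.

\begin{lemma}\label{lem:step}
For $\alpha\in(0,1/2)$ and $K,\bar T\ge1$ there are $R_*$ and $c>0$ with the
following property. Let $R\ge R_*$, $\kappa\le R^{-2}$ and $1\le T\le\bar T$.
Let $v$ be a local solution on $[0,T]\times B_R$ with $K$-bounded data,
$Y(R,T)\le R^{2-\alpha}$ and $Z(R,T)\le R^{4-\alpha}$. Then
\[
  Z(R/4,\,T-R^{-c})\le R^{\alpha/10}+R^{-\alpha/10}Z(R,T),
\]
and $\sup_{[0,T]}\|v\|_{H^1(B_1)}$ is bounded in terms of $\alpha,K,\bar T$ and
an upper bound for~$R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Put $\rho_i=4^{-i}R$, $T_0=T+1$ and $T_{i+1}=T_i-\rho_i^{-c}$, for as long as
$\rho_i\ge R_*$. After enlarging~$R_*$ we have $T_i\ge T$. Let $Y_i$ and $Z_i$
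be the values of $Y$ and~$Z$ at $(\rho_i,T_i)$, and let
$n=\lceil40/\alpha\rceil$. For $i\le n$ and large~$R$, the hypotheses of
Lemma~\ref{lem:step} follow from the trivial bounds $Y_i\le64^iY_0$ and
$Z_i\le64^iZ_0$. Applying the lemma $n$ times gives
\[
  Z_n\le2R^{\alpha/10}+\rho_n^{-4}R^4\le\rho_n .
\]
From then on, the bound $Y_i\le Z_i\le\rho_i$ implies the hypotheses of the
lemma. It also reproduces itself, since
$\rho_i^{\alpha/10}+\rho_i^{1-\alpha/10}\le\rho_i/4$ for large~$R_*$. At the
last index we have $Z_i\le\rho_i<4R_*$, and \eqref{unit} follows from this and
the second assertion of the lemma.
\end{proof}

\subsection{Control by the Chemical Potential}

The proof of Lemma~\ref{lem:step} needs a bound for~$v^4$ in terms
of~$\mu^2$. The following two lemmas concern a fixed time, and their constants
are absolute. The first is a quantitative form of the Liouville theorem for
$-\Delta U\ge U^2$ in dimension $d\le3$. It says that where $\mu$ is small, $v$
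is either small or of the size of the second phase.

\begin{lemma}\label{lem:dich}
Let $r\le1$ and $\fint_{B_r(x)}\mu^2\le r^{-8}$. Then $|v(x)|\le Cr^{-2}$, or
else $\kappa>0$ and $1/(2\kappa)<v(x)\le5/\kappa$.
\end{lemma}

\begin{proof}
Put $k=\kappa r^{-2}$, with $1/k=\infty$ if $\kappa=0$. On~$B_1$, the function
$\hat v=r^2v(x+r\,\cdot)$ solves $-\Delta\hat v=F(\hat v)+\hat\mu$, where
$F(t)=r^2t+\beta t^2-kt^3$ and $\|\hat\mu\|_{L^2(B_1)}\le C$. The Dirichlet
solution of $-\Delta v_1=\hat\mu$ is bounded by a constant, because $d\le3$.
The difference $V=\hat v-v_1$ satisfies $-\Delta V=F(\hat v)$.

We have $F(t)\ge t^2/2$ for $t\le-2$, and $F(t)\le-t^2$ for $t\ge1+4/k$.
Comparison with the Keller-Osserman barrier $C(1-|y|^2)^{-2}$ gives
$-C\le V\le4/k+C$ on~$B_{1/2}$. This proves the lemma unless $k$ is below a
small constant. In that case we add a constant to~$V$ and obtain a
function~$U$ on~$B_{1/2}$ with
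\[
  1\le U\le5/k,\qquad0\le U-\hat v\le C,\qquad|\Delta U|\le CU^2 .
\]
Moreover, $-\Delta U\ge U^2/8-C_1$ wherever $U\le3/(4k)$. Let
$(\lambda^D,\phi)$ be the first Dirichlet eigenpair of~$B_{1/8}$, normalized by
$\phi(0)=\max\phi=1$. Choose $K_0$ such that $t^2/8-C_1>\lambda^Dt$ for
$t\ge K_0$.

Suppose first that $\inf_{B_{1/8}}U\le K_0$. The function
$\Theta=\min\{U,3/(4k)\}$ satisfies $-\Delta\Theta\ge-C_1$ and $U\le7\Theta$.
The weak Harnack inequality~\cite[Theorem~8.18]{gt}, with dummy variables
added if $d<3$, gives
$\|\Theta\|_{L^{5/2}(B_{1/4})}\le C(1+\inf_{B_{1/8}}\Theta)\le C$. Since
$|\Delta U|\le CU^2$, interior elliptic estimates bound $U$ first in
$L^{15/2}$ and then in $L^\infty$ near the origin. This is the first
alternative.

Otherwise, let $t$ be maximal with $t\phi\le U$ on~$B_{1/8}$. At a touching
point~$y$ we have $-\Delta U(y)\le\lambda^DU(y)$, which forces $U(y)>3/(4k)$.
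Thus $k>0$ and $U(0)\ge t\ge U(y)>3/(4k)$. As $k$ is small, this gives the
second alternative.
\end{proof}

\begin{lemma}\label{lem:L4}
Let $\rho\ge10$, let $\kappa$ be below a small absolute constant, and suppose
that $\kappa^2\fint_{B_\rho}v^2\le1/16$. Then
\[
  H:=1+\mu^2+v^4+|\nabla v|^2+|\nabla^2v|^2+\kappa v^2|\nabla v|^2
\]
satisfies
$\fint_{B_{\rho/2}}H\le C\fint_{B_{2\rho}}(1+\mu^2+\rho^2|\nabla\mu|^2)$.
\end{lemma}

\begin{proof}
Test $\Delta v=-\mu-f(v)$ with $\chi^4\Delta v$, where $\chi$ is a cutoff. The
cubic term contributes
$-3\kappa\int\chi^4v^2|\nabla v|^2+\frac\kappa4\int v^4\Delta\chi^4$. With the
interior $H^2$-estimate we get
$\int_{B_{\rho/2}}H\le C\int_{B_\rho}(1+\mu^2+v^4)$. It remains to bound
$\int_{B_\rho}v^4$.

For $x\in B_\rho$, let $r(x)$ be the largest $r\le1$ with
$\fint_{B_r(x)}\mu^2\le r^{-8}$. Let $\mathcal D$ be the subset of~$B_\rho$ on
which $v\ge1/(2\kappa)$. Lemma~\ref{lem:dich} gives
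\[
  \int_{B_\rho}v^4\le C\int_{B_\rho}r(x)^{-8}\,dx+C\kappa^{-4}|\mathcal D| .
\]
Call a dyadic cube in~$B_{2\rho}$ of side $t\le1$ heavy if the integral
of~$\mu^2$ over it is at least $3^{-d}t^{d-8}$. If $t/2\le r(x)<t\le1$, then
$B_t(x)$ meets a heavy cube of side~$t$. So the integral of $r(x)^{-8}$ is at
most $|B_\rho|+C\sum t^{d-8}$, where the sum runs over all heavy cubes. Every
heavy cube contains a minimal one, and the sum of $t^{d-8}$ over the ancestors
of a cube is geometric. As the minimal heavy cubes are disjoint, the whole sum
is at most $C\int_{B_{2\rho}}\mu^2$.

To estimate $|\mathcal D|$, fix $r=C_2\sqrt\kappa\le1$, with $C_2$ so large
that the first alternative of Lemma~\ref{lem:dich} implies $|v|<1/(2\kappa)$.
Put $M(x)=(\fint_{B_r(x)}\mu^2)^{1/2}$. On the open set $\{M<r^{-4}\}$ the
function~$v$ omits the value $1/(2\kappa)$. Therefore
\[
  \phi=(r^{-4}-M)_+\,1_{\{v<1/(2\kappa)\}}
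\]
is Lipschitz, vanishes on~$\mathcal D$, and satisfies
$|\nabla\phi(x)|^2\le\fint_{B_r(x)}|\nabla\mu|^2$. If $M>r^{-4}/2$ on a quarter
of~$B_\rho$, then $\kappa^{-4}|B_\rho|\le C\int_{B_{2\rho}}\mu^2$ and we are
done. If not, then $\phi\ge r^{-4}/2$ on half of~$B_\rho$, because
$|\mathcal D|\le|B_\rho|/4$ by hypothesis. Poincar\'e's inequality then yields
$\kappa^{-4}|\mathcal D|\le C\rho^2\int_{B_{2\rho}}|\nabla\mu|^2$.
\end{proof}

\subsection{A Localized Concavity Argument}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $Y=Y(R,T)$, $Z=Z(R,T)$ and $v_0=v(0)$. Constants may depend on $\alpha$,
$K$ and~$\bar T$.

\emph{Step 1: A gain for the chemical potential.} Testing
$\partial_sv=\dv j$ with $v$ times a cutoff gives
\begin{equation}\label{supL2}
  \sup_{[0,T]}\fint_{B_{3R/4}}v^2\le CZ .
\end{equation}
Let $\rho=R^{1-\alpha/5}$. Cover $B_{R/2}$ by balls of radius $\rho/2$ such
that the concentric balls~$B$ of radius~$2\rho$ lie in~$B_{3R/4}$ and have
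bounded overlap. By~\eqref{supL2}, at all times
\[
  \fint_Bv^2\le CR^{3\alpha/5}Z,\qquad\kappa^2\fint_Bv^2\le CR^{-2\alpha/5}.
\]
In particular, Lemma~\ref{lem:L4} applies. A smoothly weighted mean
of~$\mu$ over~$B$ has modulus at most $C\fint_B(1+v^2+\kappa|v|^3)$. By the
Poincar\'e and Cauchy-Schwarz inequalities,
\[
  \fint_B\mu^2\le C\Bigl(1+\rho^2\fint_B|\nabla\mu|^2
  +R^{3\alpha/5}Z\fint_Bv^2+R^{-2\alpha/5}\fint_Bv^4\Bigr).
\]
Insert this into Lemma~\ref{lem:L4}, sum over the balls, and integrate in
time. Since $Y\le R^{2-\alpha}$, we find
\begin{equation}\label{gain}
  \Pi:=R^{-2}\int_0^T\fint_{B_{R/2}}H\le CR^{-2\alpha/5}Z .
\end{equation}

\emph{Step 2: Two local identities.} Let $\varphi=R^{-d}\chi^2$, where $\chi$
is a standard cutoff between $B_{R/4}$ and~$B_{R/2}$. Put $P(s)=\int_0^sj$, so
that $v=v_0+\dv P$, and define
\[
  E=\int\varphi\,e(v),\qquad I=\frac12\int\varphi|P|^2,\qquad
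  X(s)=\int_0^s\int\varphi|j|^2 .
\]
All error terms below are bounded by a multiple of
\[
  \varrho(s)=1+\fint_{B_{R/2}}
  \Bigl(R^{-1}H^{1/2}\bigl(|j|+|P|+|v|+|v_0|\bigr)+R^{-2}H\Bigr).
\]
Here we use $|g|\le2R^{-1}H^{1/2}$ and $\kappa v^4\le R^{-2}H$.
By~\eqref{gain},
\[
  \int_0^T\varrho\le C\bigl(1+\sqrt{\Pi Z}+\Pi\bigr)\le C(1+R^{-\alpha/5}Z).
\]
The local energy satisfies $E(0)\le C$ and
\begin{equation}\label{locE}
  E'=-\int j\cdot\nabla(\varphi\mu)+\int j\cdot\nabla(\nabla\varphi\cdot\nabla v)
  =-X'+O(\varrho).
\end{equation}
Next, $I'=\int\varphi P\cdot j=-\int\varphi\mu v+\int\varphi\mu v_0+O(\varrho)$.
The cubic terms cancel in the identity
\[
  -\int\varphi\mu v=-3E+\int\varphi\Bigl(\frac12|\nabla v|^2-\frac12v^2
  -\frac\kappa4v^4\Bigr)-\int v\,\nabla v\cdot\nabla\varphi .
\]
In $\int\varphi\mu v_0$ we integrate the Laplacian by parts and use
$|v|^3|v_0|\le v^4+v_0^4$. On each unit cube we bound $\int|v_0|(\chi v)^2$ by
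$\|v_0\|_{L^6}\|\chi v\|_{L^{12/5}}^2$ and interpolate between $L^2$
and~$H^1$. This gives
\[
  \Bigl|\int\varphi\mu v_0\Bigr|\le\frac18\int\varphi|\nabla v|^2
  +C\int\varphi v^2+C\varrho .
\]
Finally, $\int\varphi v^2=\int\varphi vv_0-\int P\cdot\nabla(\varphi v)$. So
$\int\varphi v^2$ is at most an arbitrarily small multiple of
$\int\varphi|\nabla v|^2$, plus $C(I+\varrho)$. Combining these facts with the
integral of~\eqref{locE}, we arrive at
\begin{equation}\label{virial}
  I'\ge3X+\frac14\int\varphi(|\nabla v|^2+v^2)-C_1I-\tilde\varrho,
\end{equation}
where $\tilde\varrho\ge0$ and
$\int_0^T\tilde\varrho\le\cE:=C(1+R^{-\alpha/5}Z)$.

\emph{Step 3: A Riccati inequality.} Put $J=I+\cE$ and $N=X/J$. The
Cauchy-Schwarz inequality gives $(I')^2\le2JX'$. We also have
$y^2/2-Xy\ge\frac32X^2+2X(y-3X)$ for every real~$y$. Hence \eqref{virial}
implies
\[
  N'\ge\frac{(I')^2/2-XI'}{J^2}\ge\frac32N^2
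  -2\Bigl(C_1+\frac{\tilde\varrho}{\cE}\Bigr)N .
\]
The coefficient of~$N$ has bounded integral, and $N$ stays finite up to
time~$T$. Consequently $N(s)\le C/(T-s)$. For $s'<s$, the definition of~$P$
gives $I(s)\le2I(s')+(s-s')X(s)$. Thus $J(s)\le4J(s')$ whenever
$s-s'\le c(T-s)$. Starting from $J(0)=\cE$, we reach any time $s\le T-\tau$,
where $0<\tau<1$, in at most $C(1+\log\tau^{-1})$ such steps. So
$J+X\le C\tau^{-C}\cE$ on $[0,T-\tau]$.

Integrating~\eqref{virial} now bounds the terms $v^2$ and $|\nabla v|^2$ in
$Z(R/4,T-\tau)$. The terms $|j|^2$, $|\nabla\mu|^2$ and $R^{-2}v^4$ are bounded
by $C(X+\Pi)$. Altogether,
\[
  Z(R/4,T-\tau)\le C_2\tau^{-C_2}(1+R^{-\alpha/5}Z).
\]
The choice $\tau=R^{-\alpha/(20C_2)}$ proves the first assertion for large~$R$.

For the second assertion, note that $E\le C\cE$ by~\eqref{locE}. The H\"older
and Sobolev inequalities give
$\int\chi^2|v|^3\le C\|v\|_{L^2(B_{R/2})}^{3/2}\|\chi v\|_{H^1(\R^d)}^{3/2}$.
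Since $3/2<2$, this and~\eqref{supL2} bound $\int\chi^2|\nabla v|^2$.
\end{proof}

\section{The Breakdown of Linear Behavior}
\label{sec:break}

It remains to find a peak shape which forces a collapse, and to combine it
with Lemma~\ref{lem:peaks} and Theorem~\ref{thm:reg}.

\subsection{Blow-Up in the Limit Equation}

For $\kappa=0$ and without noise, equation~\eqref{resc} becomes
\begin{equation}\label{siv}
  \partial_sV=-\Delta(\Delta V+V+\beta V^2)\quad\text{on }\R^d,
  \qquad\beta=\sqrt3 .
\end{equation}
By a bounded solution we mean a bounded function which satisfies the variation
of constants formula. By~\eqref{kernel}, bounded solutions are determined by
their initial data, and all their derivatives are bounded away from the
initial time.

We need one more remark. Let $V\in C([0,T];L^2_{\rm loc})$ be a distributional
solution with $\|V(s)\|_{H^1(B_1(x))}^2\le M$ for all $s$ and~$x$. Testing with
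the kernel shows that $V$ satisfies the variation of constants formula. The
function $V^2$ is uniformly locally in~$L^3$, and the $L^{3/2}$-norms of
$\Delta K_s$ on the unit lattice cubes have sum at most $C_Ts^{-3/4}$. Hence
\begin{equation}\label{sup}
  \sup_{[0,T]}\|V\|_\infty\le C_T(\|V(0)\|_\infty+M).
\end{equation}

\begin{proposition}\label{prop:blow}
There are $\delta,\eta_*\in(0,1)$ and $T_*>0$ such that, for
$0<\eta\le\eta_*$, no bounded solution of~\eqref{siv} on
$[0,\,4\log\eta^{-1}+T_*]$ satisfies
$\|V(0)-\eta\psi_\delta\|_\infty\le\eta^{3/2}$.
\end{proposition}

\begin{proof}
\emph{Step 1: The plane wave.} By~\eqref{kernel} and the contraction
principle, there is an $s_-<0$ such that
\begin{equation}\label{ancient}
  U(s)=e^{s/4}\cos(\xi_*\cdot x)-\beta\int_{-\infty}^s\Delta S(s-s')U(s')^2\,ds'
\end{equation}
has a unique solution on $(-\infty,s_-]$ with $|U|\le2e^{s/4}$. It depends only
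on~$x_1$, is periodic with mean zero, and equals
$e^{s/4}\cos(\xi_*\cdot x)+O(e^{s/2})$ in~$C^1$. We claim that it cannot be
continued as a bounded solution to every finite time.

Take averages over one period, and write
$\|\cdot\|_{-1}=\|(-\Delta)^{-1/2}\cdot\|_2$. Put $I=\frac12\|U\|_{-1}^2$,
$E=\fint e(U)$ and
\[
  F=E+\frac I4=Q-\frac\beta3\fint U^3,\qquad
  Q=\frac12\sum_\xi\Bigl(|\xi|-\frac1{2|\xi|}\Bigr)^2|\widehat U(\xi)|^2\ge0 .
\]
The equation gives $E'=-\|\partial_sU\|_{-1}^2$ and $I'=I/2+Q-3F$. It follows
that
\[
  F'=\tfrac34F-\tfrac14Q-\|\partial_sU-U/4\|_{-1}^2 .
\]
Both $Q$ and $\fint U^3$ vanish on the plane wave, so $F=O(e^s)$ as
$s\to-\infty$. Thus $e^{-3s/4}F$ is nonincreasing and has limit zero
at~$-\infty$. It is strictly negative, because $e^{s/4}\cos(\xi_*\cdot x)$ does
not solve~\eqref{siv}. In other words, $N=-E/I>1/4$. From $I'/I\ge3N-1/4$ and
$-E'\ge(I')^2/(2I)$ we get
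\[
  N'\ge\frac{I'}I\Bigl(\frac{I'}{2I}-N\Bigr)\ge\frac32\Bigl(N-\frac14\Bigr)^2 .
\]
Hence $U$ has no bounded continuation up to some finite time $T_1\ge0$.

\emph{Step 2: Nearby shapes.} Put $T_*=T_1+2$, and suppose that the proposition
fails. Then there are $\delta_n,\eta_n\to0$ and bounded solutions~$V_n$ on
$[s_n,T_1+2]$, where $s_n=4\log\eta_n$, such that
$\|V_n(s_n)-\eta_n\psi_{\delta_n}\|_\infty\le\eta_n^{3/2}$. By~\eqref{kernel},
\[
  S(s-s_n)V_n(s_n)=e^{s/4}\bigl(\psi_{\delta_n}+O(\eta_n^{0.46})\bigr)
  \qquad(s_n\le s\le0).
\]
If $s_-$ was chosen sufficiently negative, the same contraction argument gives
$|V_n|\le2e^{s/4}$ on $[s_n,s_-]$. In particular, the functions $V_n(s_-)$ are
uniformly bounded in~$C^1$.

Apply Theorem~\ref{thm:reg} with $\kappa=0$ on the interval $[s_-,T_1+2]$,
around an arbitrary center. For fixed~$n$ its hypotheses hold once $R$ is large,
since $Y$ and~$Z$ are bounded independently of~$R$. The resulting
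constant~$M$ does not depend on~$n$. By~\eqref{sup}, the~$V_n$ are uniformly
bounded up to time $T_1+1$. A subsequence converges locally uniformly to a
bounded solution on $(-\infty,T_1+1]$. By dominated convergence, the limit
satisfies~\eqref{ancient} for $s\le s_-$, so it continues~$U$. This
contradicts Step~1.
\end{proof}

\subsection{The Optimal Radius}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $\theta\le3/4$. Put $\alpha=(4\theta-2)/3$ and $R=\kappa^{-1/2}$,
so that $\kappa^{2\theta-2}=R^{2-3\alpha}$. Take $\delta,\eta_*,T_*$ from
Proposition~\ref{prop:blow}. Let $c_1\le c_0$ be a small constant, chosen
below independently of~$\theta$. Define $s_0$ by $a(s_0)=c_1/\sqrt\ell$, and let
\[
  \mathcal I=[c_\delta c_1,C_\delta c_1],\qquad
  T=4\log\frac1{c_\delta c_1}+T_*+1 .
\]
By~\eqref{asize} we have $a(s_0+T+1)\le C/\sqrt\ell$, which fixes the
constant in~(b). The bound on~$W_A$ is contained in Lemma~\ref{lem:gauss}. It
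therefore suffices to derive a contradiction, on the events of
Lemmas~\ref{lem:gauss} and~\ref{lem:peaks}, from the assumption
\begin{equation}\label{contra}
  \|w(s)\|_2^2\le R^{2-3\alpha}\qquad\text{for all }s\le s_0+T+1 .
\end{equation}

\emph{Step 1: Most balls are well behaved.} By~\eqref{veq}, $v=w-\tW$ is a local
solution. Proposition~\ref{prop:close} gives $\|\zeta(s_0)\|_2^2\le\kappa^3$
and a time $s_1\in[s_0-1,s_0]$ with $\|\zeta(s_1)\|_{H^1}^2\le\kappa^3$. By
Markov's inequality, each of the following properties holds for at least nine
tenths of all centers~$y$, if $\kappa$ is small.
\begin{itemize}
\item[(i)] $\|\zeta(s_1)\|_{H^1(B_{2R}(y))}^2
+\|\zeta(s_0)\|_{L^2(B_{2R}(y))}^2\le\kappa$.
\item[(ii)] On each unit ball in $B_{2R}(y)$, the $H^1$-norm of $b(s_1)$ is at
most~$C_3$, and $|(b-z)(s_0)|\le C_3c_1^2$. Here $C_3$ does not depend
on $c_1$ or~$\theta$.
\item[(iii)] On $[s_1,s_1+T+1]\times B_{2R}(y)$ we have $Y\le CR^{2-3\alpha}$
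and $Z\le CR^{4-3\alpha}$.
\end{itemize}
For~(ii), use \eqref{bz} and Lemma~\ref{lem:gauss} with $p=\ell$, the bound
$|B_{2R}|^{1/\ell}\le C$, and the embedding $W^{1,4}\subset L^\infty$ on unit
balls. For~(iii), use \eqref{contra}, Lemma~\ref{lem:energy} and
$\kappa^{-1}=R^2$. We now fix $c_1$ so small that all $\eta\in\mathcal I$
satisfy $\eta\le\eta_*$ and $C_3c_1^2+\eta^2\le\eta^{3/2}$.

If $y$ has these three properties, Theorem~\ref{thm:reg} applies with initial
time~$s_1$ on every ball $B_R(x)$ with $x\in B_R(y)$. It yields the
bound~\eqref{unit} on $[s_0,s_0+T-1]\times B_1(x)$, with a constant~$M$ which
does not depend on $\kappa$ or~$\eps$.

\emph{Step 2: Well-behaved balls contain no peak.} We claim that for some~$\rho$
and all small~$\kappa$, there is no local solution on $[0,T-1]\times B_\rho$,
with $\beta=\sqrt{3(1-\kappa)}$, that has both of the following properties.
It obeys the bound~\eqref{unit} on this time interval on all unit balls
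in~$B_\rho$, and for some $\eta\in\mathcal I$,
\begin{equation}\label{shape}
  v(0)=\eta\psi_\delta+v_1+v_2,\qquad|v_1|\le\eta^{3/2},\qquad
  \|v_2\|_{L^2(B_\rho)}\le1/\rho .
\end{equation}
Otherwise there are such solutions with $\rho_n\to\infty$, $\kappa_n\to0$ and
$\eta_n\to\eta\in\mathcal I$. They are locally bounded in $L^\infty H^1$, and
their time derivatives are locally bounded in $L^2H^{-1}$. By the Aubin-Lions
lemma, a subsequence converges in $C([0,T-1];L^2_{\rm loc})$. The terms
$\kappa v^3$ and~$g$ tend to zero in $L^1_{\rm loc}$, so the limit~$V$
solves~\eqref{siv}. It satisfies $|V(0)-\eta\psi_\delta|\le\eta^{3/2}$, and it
is bounded by~\eqref{sup}. This contradicts Proposition~\ref{prop:blow}.

\emph{Step 3: Conclusion.} Apply Lemma~\ref{lem:peaks} with this~$\rho$. Some
center~$y$ satisfies (i)--(iii) as well as $D(y)\le\eta^2$. For the
corresponding point~$x_0$ we have $B_\rho(x_0)\subset B_R(y)$ if $\kappa$ is
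small. At time~$s_0$, the decomposition $v=z+(b-z)+(\zeta-\tW)$ shows that
\eqref{shape} holds around~$x_0$. By Step~1, the function
$v(s_0+\cdot,x_0+\cdot)$ is then a local solution of the kind excluded in
Step~2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:gauss}, the relative error
stays below $1/2$ up to time $t(cr_\kappa)$ if $c$ is small. Thus
$t_*>t(cr_\kappa)$. If $\kappa$ is below a small constant,
Theorem~\ref{thm:main}(b) with $\theta=3/4$ gives $t_*\le t(Cr_\kappa)$. For
the remaining values of~$\kappa$ we have $r_\kappa\asymp1$, and
Lemma~\ref{lem:energy} gives $\|u-m\|_{L^2(G)}\le C$. So $t_*\le t(Cr_\kappa)$
holds again after enlarging~$C$. At time~$t_*$ the relative error equals
$1/2$. Hence $\|u-m\|_{L^2(G)}$ is comparable to $\|W_A\|_{L^2(G)}$, which is
of order~$r_\kappa$ by Lemma~\ref{lem:gauss}.
\end{proof}

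\subsection{Limitations and Open Questions}

Our results identify the order of the radius, but not a sharp constant. We do
not claim that the exponent $1/2$ in Theorem~\ref{thm:main}(b) is optimal. It
comes from the requirement $Y\le R^{2-\alpha}$ in Lemma~\ref{lem:step}, and a
heuristic picture of diffusively growing droplets suggests that the
$L^2$-distance in fact reaches order one. The cutoff of the noise is used
in~\eqref{veq}, and the cube is used through reflection. White noise without
cutoff and curved domains are not covered. Finally, in one dimension the
linear solution has a correlation length of about $\sqrt{\log\eps^{-1}}$
wavelengths. This is the reason for condition~\eqref{dim}, and we have not
determined the radius when $d=1$ and $\kappa$ tends to zero more slowly.

\end{document}
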